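# Incoherent Tomography from High to Low Accuracy: A Sharp Constant and an Advantage for Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many copies of a $d$-dimensional quantum state are needed to learn it to trace distance $\varepsilon$ with incoherent (single-copy) measurements. Chen, Huang, Li, Liu and Sellke proved that $\Omega(d^3/\varepsilon^2)$ copies are necessary, even adaptively, when $\varepsilon$ is below a small constant. We strengthen this theorem at both ends of the accuracy range.

For every $\varepsilon\le 1-C\log^3 d/d$, we show that the adaptive copy complexity is
$$\Theta\left(\frac{(1-\varepsilon)^2\,d^3}{\varepsilon^2\log\frac{2}{1-\varepsilon}}\right).$$
For $\varepsilon\le 1-d^{-1/6}$, the nonadaptive complexity is the same expression without the logarithm. Adaptivity therefore does help for worst-case tomography in trace distance, by a factor that reaches $\Theta(\log d)$.

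As $\varepsilon\to0$ and $d\to\infty$, we find the exact leading constant. The optimal success probability jumps from $o(1)$ to $1-o(1)$ at $\frac{16}{9\pi^2}d^3/\varepsilon^2$ copies.

## 1 Introduction

In *quantum state tomography*, a learner receives $n$ copies of an unknown state $\rho\in\mathbb C^{d\times d}$. It must output a state $\hat\rho$ that satisfies $\frac12\|\rho-\hat\rho\|_1\le\varepsilon$ with probability at least $2/3$. We consider *incoherent* learners, which measure one copy at a time. An *adaptive* learner may base each measurement on earlier outcomes, and a *nonadaptive* learner may not. Write $n_{\rm ad}(d,\varepsilon)$ and $n_{\rm na}(d,\varepsilon)$ for the two worst-case copy complexities.

Nonadaptive measurements achieve $O(d^3/\varepsilon^2)$ [KRT17, GKKT20], and cannot do better for small $\varepsilon$ [HHJ+17]. The main theorem of Chen, Huang, Li, Liu and Sellke [CHL+23] extends the lower bound to adaptive learners, for $\varepsilon<\varepsilon_0$ and large $d$. It is usually summarized by saying that adaptivity is of no use in trace distance.

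That theorem leaves two questions open. First, it holds up to an unspecified constant, so it does not say how many copies are actually needed. Second, $\varepsilon_0$ is tiny, whereas tomography is nontrivial for every $\varepsilon<1-1/d$. For large $\varepsilon$ the natural parameter is
$$\eta=1-\varepsilon ,$$
the *overlap* that the estimate must have with the truth. How expensive is it to learn an $\eta$ fraction of a state, and does adaptivity remain useless there?

**Our Results.** In the first two theorems, $d$ exceeds an absolute constant and all implied constants are absolute.

**Theorem 1.1** (see Theorems 3.6 and 6.5). *There is a constant $C$ such that, for all $0<\varepsilon\le1-C\log^3d/d$,*
$$n_{\rm ad}(d,\varepsilon)=\Theta\left(\frac{\eta^2d^3}{\varepsilon^2\log(2/\eta)}\right).$$

The logarithmic saving requires adaptivity.

**Theorem 1.2** (see Theorem 5.1 and Corollary 6.3). *For all $0<\varepsilon\le1-d^{-1/6}$,*
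$$n_{\rm na}(d,\varepsilon)=\Theta\left(\frac{\eta^2d^3}{\varepsilon^2}\right).$$
*This holds even if the measurements are chosen using shared randomness.*

Thus $n_{\rm na}/n_{\rm ad}=\Theta(\log(2/\eta))$ in this range. At $\eta=d^{-1/6}$, the gap is proportional to the number of qubits.

In the high-accuracy regime of [CHL+23], we locate the threshold exactly. Let $c_\star=16/(9\pi^2)\approx0.18$.

**Theorem 1.3** (see Theorems 7.1 and 7.3). *Fix $\delta\in(0,1)$, and let $d\to\infty$ and $\varepsilon\to0$ at any relative rate. With $(1-\delta)c_\star d^3/\varepsilon^2$ copies, every adaptive learner has worst-case success probability $o(1)$. With $(1+\delta)c_\star d^3/\varepsilon^2$ copies, some learner succeeds on every state with probability $1-o(1)$.*

If the output may be any Hermitian matrix, the threshold is the same, and the standard nonadaptive estimator attains it.

**Our Techniques.** All three lower bounds use a prior $\rho\propto AA^\dagger$, where $A$ is a $d\times r$ Gaussian matrix. At low accuracy, $r$ is of order $\eta d$. The posterior of $A$ is then not log-concave, but we show that it is close enough for a transport argument to apply. At high accuracy, $r\gg d$, and we couple the posterior of $\rho$ to a Gaussian.

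The adaptive algorithm repeatedly discards half of the current subspace. Each decision uses too few copies to locate the state, but the small biases compound.

**Comparison to Prior Work.** The theorem of [CHL+23] has been extended to joint measurements on $t$ copies [CLL24, KLMR26]. Nayak and Zhou [NZ26] obtained the tight rate $\Theta(dr\varepsilon^{-2}\max\{1,r/\sqrt t\})$ for rank $r$. These lower bounds all assume sufficiently small $\varepsilon$ and lose constant factors. Keskin, Luo, Majid and Radzihovsky [KLMR26, §2.4] point out that larger $\varepsilon$ calls for a different prior. Our results concern the original problem, with $t=1$ and no promise on the rank.

Two ideas come from [CHL+23]: arguing directly about the posterior, and remeasuring inside a subspace learned earlier. Their posterior bound relies on all eigenvalues of $\rho$ being close to $1/d$. No such prior is hard at low accuracy, because $I/d$ is already a good estimate for it.

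The value of $c_\star$ is suggested by semicircle-law calculations for linear estimators [ZE11, AKG19]. Our contribution there is the converse for all adaptive learners, together with a matching guarantee that is uniform over states. The trace constraint used in the converse is that of Gill and Massar [GM00].

**Additional Related Work.** Adaptivity is known to help for tomography in infidelity [CHL+23], for structured states under Pauli measurements [GQZ+26], and for moment estimation [Liu26]. Our halving procedure resembles distilled sensing for sparse vectors [HCN11], although no basis is known in our setting.

## 2 Technical Overview

**Notation.** We write $\|X\|$, $|X|$ and $\|X\|_1$ for the operator, Frobenius and trace norms. Matrix spaces are real Euclidean spaces under $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^\dagger Y$, and $\operatorname{Tr}$ is the trace of an operator on such a space. The positive part of $X$ is $X_+$, and $Q^\perp=I-Q$. The letters $c,C$ denote absolute constants that may change between occurrences, and $f\lesssim g$ means $f\le Cg$.

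### 2.1 Preliminaries

**Measurements.** Every POVM can be refined to one of the form $\{w_vvv^\dagger\}$, with unit vectors $v$ and $\sum_vw_vvv^\dagger=I$. In particular $\sum_vw_v=d$. Outcome $v$ has probability $w_v\,v^\dagger\rho v$. For continuous POVMs, sums are read as integrals.

A learner produces a transcript $\mathbf x=(x_1,\dots,x_n)$ of unit vectors. Whether or not it is adaptive, the likelihood is proportional to $\prod_ix_i^\dagger\rho x_i$. Our priors do not depend on the learner, so in the lower bounds we fix its random seed.

**Overlap.** For psd matrices $X,Y$, define
$$\operatorname{ov}(X,Y)=\min_{0\preceq M\preceq I}\big[\operatorname{tr}(I-M)X+\operatorname{tr}MY\big]=\operatorname{tr}Y-\operatorname{tr}(Y-X)_+ .$$
This is homogeneous, and monotone in each argument. For states it equals $1-\frac12\|X-Y\|_1$. The learner's goal is therefore $\operatorname{ov}(\rho,\hat\rho)\ge\eta$.

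### 2.2 Lower Bounds

This subsection and the next are informal, and the proofs do not rely on them.

Suppose $\rho$ is roughly flat of rank $r$. To beat overlap $O(r/d)$, the learner must find an $r$-dimensional subspace of mass much larger than $r/d$. The posterior of $A$ is even. If it were also strongly log-concave, its covariance would be bounded, and no such subspace could be found.

The log-likelihood is essentially concave in $AA^\dagger$. The only obstruction to log-concavity in $A$ therefore comes from large eigenvalues of the *score matrix*
$$S=\sum_i\left(\frac{x_ix_i^\dagger}{x_i^\dagger\rho x_i}-I\right).$$
We need all but a $\operatorname{poly}(r/d)$ fraction of these eigenvalues to lie below $dr/2$.

The score is a matrix martingale. If its denominators are of order $1/d$, its normalized $p$-th moment is $O(\sqrt{pnd})$. Taking $p\approx\log(d/r)$ gives the threshold $n\approx dr^2/\log(d/r)$. The difficulty is that an adaptive learner might steer toward the kernel of $\rho$. We exclude this with a Hardy inequality, which bounds the next denominator in terms of the current score.

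For nonadaptive measurements, sharper matrix concentration removes the factor $\sqrt p$ outside a small space of heavily measured directions. Adding a little noise to $A$ averages those directions out.

### 2.3 Upper Bound

With $s^2dr^2$ copies, where $s\le1$, the standard estimator has noise $1/(sr)$, which swamps eigenvalues of size $1/r$. Even so, it identifies a half-dimensional subspace of mass $\frac12(1+\Omega(s))$.

Take $s\approx1/k$ and repeat inside the chosen half. As the state becomes denser in the surviving subspace, each step becomes more effective. After about $k$ steps, the surviving state can be learned outright. This costs $O(dr^2/k)$ copies in total and finds an $r$-dimensional subspace of mass about $2^{-k}$ or more. We can afford $k\approx\log(1/\eta)$.

## 3 Proof of the Adaptive Lower Bound

### 3.1 Construction of the Hard Distribution

Let $A\in\mathbb C^{d\times r}$ have density proportional to $e^{-|A|^2}$, and set
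$$W=AA^\dagger,\qquad T=\operatorname{tr}W,\qquad\rho=W/T .$$
The law $\mu_r$ of $\rho$ is the induced measure of [ZS01]. We use the following standard facts; see [Ver12] for the last.

- **(G1)** $T\sim\mathrm{Gamma}(dr)$ is independent of $\rho$, and hence of $(\rho,\mathbf x)$.
- **(G2)** For a fixed unit vector $v$, $v^\dagger Wv\sim\mathrm{Gamma}(r)$. If $X\sim\mathrm{Gamma}(m)$ and $p<m$ is a positive integer, then $\|1/X\|_{L^p}\le1/(m-p)$.
- **(G3)** With probability at least $1-2e^{-t^2}$, all $\min(d,r)$ singular values of $A$ are within $C(\sqrt{\min(d,r)}+t)$ of $\sqrt{\max(d,r)}$.

In Sections 3–5 we assume $C\log d\le r\le cd$ and $n\le dr^2$.

After $i$ outcomes, the posterior density of $A$ is $e^{-V}$, where
$$V(A)=T+i\log T-\sum_{j\le i}\log|x_j^\dagger A|^2+\text{const}.\tag{1}$$
This function is even, and
$$\nabla V=2(I-G_i)A,\qquad G_i=\frac{S_i}T,\qquad S_i=\sum_{j\le i}\left(\frac{x_jx_j^\dagger}{x_j^\dagger\rho x_j}-I\right).$$
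We omit the index when $i=n$.

The density is smooth away from $A=0$. For a fixed transcript, the density, its first two derivatives, and $|\nabla V|^2e^{-V}$ are all $O((T+1/T)e^{-T})$. These bounds justify the integrations by parts below. Also $\mathbb E|\nabla V|^2<\infty$, since each summand of $S\rho^{1/2}$ has second moment at most $d$.

### 3.2 Anticoncentration of the Posterior

A density $e^{-V}$ has finite Fisher information if it is weakly differentiable and $\mathbb E|\nabla V|^2<\infty$.

**Fact 3.1** ([AGS08, §10.1.1 and §10.4]; see also [OV00]). *Let $e^{-U}$ and $e^{-V}$ be probability densities on $\mathbb R^m$ with finite second moments and finite Fisher information. Their optimal quadratic coupling $(a,a')$ satisfies*
$$\mathbb E\langle a-a',\nabla U(a)-\nabla V(a')\rangle\le0 .$$

This is the sum of the two tangent-line inequalities expressing the displacement convexity of entropy.

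Given random variables $(a,\mathbf x)$, a *replica* is a variable $a'$, coupled to them arbitrarily, such that $(a',\mathbf x)$ has the same law as $(a,\mathbf x)$. Primes mark quantities computed from the replica. The next proof uses a Gaussian observation, as in stochastic localization [Eld13].

**Lemma 3.2.** *Suppose that, given $\mathbf x$, the vector $a$ has an even density $e^{-V}$, and that $\mathbb E|a|^2$ and the average Fisher information are finite. Suppose every replica satisfies*
$$\mathbb E\langle a-a',\nabla V(a)-\nabla V(a')\rangle\ge\tfrac14\mathbb E|a-a'|^2-\Lambda .$$
*Then $\mathbb E|Pa|^2\le8(k+\Lambda)$ for every orthogonal projection $P=P(\mathbf x)$ of real rank at most $k$.*

*Proof.* Let $y=Pa+2z$, where $z$ is a standard Gaussian in the range of $P$. Given $(\mathbf x,y)$, the potential of $a$ has gradient $\nabla V(a)+(Pa-y)/4$. Couple this conditional law optimally to $a'\sim e^{-V}$. Then $a'$ is a replica, and $\mathbb E[a'\mid\mathbf x,y]=0$.

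Put $w=\mathbb E|a-a'|^2$. The hypothesis and Fact 3.1 give
$$\frac w4-\Lambda\le\frac14\mathbb E\langle a-a',y-Pa\rangle\le\frac w8+\frac k2 ,$$
so $w\le8\Lambda+4k$. By Jensen's inequality, $\mathbb E[Pa\mid\mathbf x,y]$ has second moment at most $w$. Its mean squared error as an estimate of $Pa$ is at most $\mathbb E|y-Pa|^2\le4k$. These two quantities sum to $\mathbb E|Pa|^2$. ∎

To verify the hypothesis, we need the score only at the two replicas, and not on the segment between them.

**Lemma 3.3.** *Let $A'$ be a replica of $A$, and let $Z=A-A'$. For any Hermitian $K,K'$,*
$$\langle Z,\,2(I-K)A-2(I-K')A'\rangle=2|Z|^2-\operatorname{tr}Z^\dagger(K+K')Z-\langle K-K',W-W'\rangle.\tag{2}$$
*Moreover, $\mathbb E\langle G-G',W-W'\rangle\le Cr$.*

*Proof.* We have $2(KA-K'A')=(K+K')Z+(K-K')(A+A')$, and the Hermitian part of $(A+A')Z^\dagger$ is $W-W'$. This proves (2).

With $q_i=x_i^\dagger Wx_i$,
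$$\langle G-G',W-W'\rangle=-\sum_i\frac{(q_i-q_i')^2}{q_iq_i'}+n\,\frac{(T-T')^2}{TT'} .$$
By Hölder's inequality and the moments of the Gamma distribution, the last term has mean $O(n/(dr))=O(r)$. ∎

For a random Hermitian $X$ and even $p$, put $\|X\|_{(p)}=(\frac1d\mathbb E\operatorname{tr}X^p)^{1/p}$. The following estimate is proved in Section 4.

**Lemma 3.4.** *Let $p\le r/200$ be a positive even integer, and let $n\le dr^2/(20000p)$. Then $\|G\|_{(p)}\le1/4$ for every adaptive learner.*

Finally, we pass from subspaces to arbitrary estimates.

**Lemma 3.5.** *Suppose $\mathbb E|\Pi A|^2\lesssim r^2$ for every projector $\Pi=\Pi(\mathbf x)$ of rank at most $r$. Then $\mathbb E\operatorname{ov}(\rho,\hat\rho)\lesssim r/d$ for every state $\hat\rho=\hat\rho(\mathbf x)$.*

*Proof.* By (G1), $\mathbb E\operatorname{tr}\Pi\rho=\mathbb E|\Pi A|^2/(dr)\lesssim r/d$. By convexity, the same bound holds with $\Pi$ replaced by any $B(\mathbf x)$ satisfying $0\preceq B\preceq I$ and $\operatorname{tr}B\le r$.

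Let $\Pi$ project onto the top $r$ eigenvectors of $\hat\rho$. Then $B=r\Pi^\perp\hat\rho\Pi^\perp$ is such a matrix. Let $P$ be the support projector of $\rho$. By (G3), $P\preceq4r\rho$ except with probability $2e^{-cd}$.

On this event, the test $M=\Pi^\perp P\Pi^\perp$ satisfies $\operatorname{tr}M\hat\rho\le4\operatorname{tr}B\rho$. Also, by Cauchy–Schwarz,
$$\operatorname{tr}M\rho=|P\Pi^\perp\rho^{1/2}|^2\ge\langle\rho^{1/2},P\Pi^\perp\rho^{1/2}\rangle^2=(1-\operatorname{tr}\Pi\rho)^2 .$$
Hence $\operatorname{ov}(\rho,\hat\rho)\le2\operatorname{tr}\Pi\rho+4\operatorname{tr}B\rho$, and we take expectations. ∎

### 3.3 Main Lower Bound

**Theorem 3.6.** *Let $C\log d\le r\le cd$ and $n\le c\,dr^2/\log(d/r)$. For $\rho\sim\mu_r$, every adaptive learner using $n$ copies satisfies $\mathbb E\operatorname{ov}(\rho,\hat\rho)\le Cr/d$.*

*Proof.* Let $p$ be the least even integer with $p\ge4\log_2(d/r)$, so that Lemma 3.4 applies. Put $\gamma=\operatorname{tr}(G-I/2)_+$. Then
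$$\mathbb E\gamma^2\le d\,\mathbb E\operatorname{tr}(2G)^p\le d^2\,2^{-p}\le r^4/d^2 .$$
For any replica, $\operatorname{tr}Z^\dagger(G+G')Z\le|Z|^2+(\gamma+\gamma')\|Z\|^2$. By (G3), $\mathbb E\|Z\|^4\lesssim d^2$. Lemma 3.3 and Cauchy–Schwarz now give
$$\mathbb E\langle Z,\nabla V(A)-\nabla V(A')\rangle\ge\mathbb E|Z|^2-Cr^2 .$$
If $\Pi$ has rank at most $r$, the map $A\mapsto\Pi A$ is a projection of real rank at most $2r^2$. Lemmas 3.2 and 3.5 finish the proof. ∎

## 4 Bounding the Score: Proof of Lemma 3.4

By (G1) and (G2), $\|G_i\|_{(p)}\le2\|S_i\|_{(p)}/(dr)$. It therefore suffices to prove $\|S_n\|_{(p)}\le dr/8$.

Let $\{w_vvv^\dagger\}$ be the POVM selected after $i$ outcomes, and define
$$L_i=\Big(\mathbb E\sum_v\frac{w_v}d\,(v^\dagger\rho v)^{-p}\Big)^{1/p},\qquad L=16d .$$
The next two propositions bound the denominators by the score, and the next score by the denominators.

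**Proposition 4.1.** *If $\|S_i\|_{(p)}\le dr/8$, then $L_i\le L$.*

*Proof.* Condition on the first $i$ outcomes and fix a unit vector $v$. Let $z=v^\dagger A\in\mathbb R^{2r}$. All derivatives in this proof are in $z$, with $(I-vv^\dagger)A$ held fixed.

In $\mathbb R^{2r}$ we have $\Delta\log|z|^2=4(r-1)/|z|^2$. Also $\Delta\log T\le4r/T$. So (1) gives
$$\Delta V\le4r+\frac{4ri}T-4(r-1)\sum_{j\le i}\frac{|v^\dagger x_j|^2}{|x_j^\dagger A|^2}=4r+\frac{4i}T-4(r-1)\,v^\dagger G_iv.\tag{3}$$

Put $M=\mathbb E|z|^{-2p}$, which is finite, and $\phi=|z|^{-2(p-1)}$. Then $\Delta\phi\le0$ and $\operatorname{div}(z|z|^{-2p})=(2r-2p)|z|^{-2p}$. We integrate by parts; boundary terms around $z=0$ vanish because $p\le r/200$. First,
$$rM\le\mathbb E\big[|z|^{-2p}\langle z,\nabla V\rangle\big]\le M^{1/2}\big(\mathbb E\,\phi|\nabla V|^2\big)^{1/2}.$$
Second, by Hölder's inequality,
$$\mathbb E\,\phi|\nabla V|^2=\mathbb E\,\phi\Delta V+\mathbb E\,\Delta\phi\le M^{1-1/p}\|(\Delta V)_+\|_{L^p}.$$
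Together these give $M^{1/p}\le r^{-2}\|(\Delta V)_+\|_{L^p}$.

Since $|z|^2=T\,v^\dagger\rho v$, (G1) and Jensen's inequality give $\mathbb E(v^\dagger\rho v)^{-p}\le(dr)^pM$. Using (3),
$$\mathbb E(v^\dagger\rho v)^{-p}\le(4d)^p\;\mathbb E\Big(1+\frac n{rT}+|v^\dagger G_iv|\Big)^p .$$
Now average over $v$ with weights $w_v/d$, and over the transcript. We have $\sum_vw_v|v^\dagger G_iv|^p\le\operatorname{tr}G_i^p$ and $\|n/(rT)\|_{L^p}\le2$. Minkowski's inequality yields $L_i\le4d(1+2+\|G_i\|_{(p)})\le L$. ∎

**Proposition 4.2.** *If $L_i\le L$ and $a\ge\max(\|S_i\|_{(p)},pL)$, then $\|S_{i+1}\|_{(p)}^2\le a^2+6pL$.*

*Proof.* Write $R=S_i-I$ and $b_v=1/(v^\dagger\rho v)$. Given $\rho$ and the past, $S_{i+1}=R+b_vvv^\dagger$ with probability $w_v/b_v$.

Expand $\operatorname{tr}(R+b_vvv^\dagger)^p$. The terms with at most one factor $vv^\dagger$ have conditional mean $\operatorname{tr}R^p+p\operatorname{tr}R^{p-1}$. By convexity of $t\mapsto t^p$, this is at most $\operatorname{tr}(R+I)^p=\operatorname{tr}S_i^p$.

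A term with $j\ge2$ such factors equals $b_v^j\prod_{l=1}^jv^\dagger R^{e_l}v$, where $\sum_le_l=p-j$. By Jensen's inequality it is at most $b_v^j(v^\dagger R^pv)^{(p-j)/p}$. Hölder's inequality gives
$$\mathbb E\sum_v\frac{w_v}d\,b_v^{j-1}(v^\dagger R^pv)^{(p-j)/p}\le L^{j-1}\|R\|_{(p)}^{p-j}\le L^{j-1}(a+1)^{p-j}.$$
We have $(1+1/a)^p\le e$, and $e^u-1-u\le u^2$ for $u=pL/a\le1$. Therefore
$$\|S_{i+1}\|_{(p)}^p\le a^p+\frac{(a+1)^p}L\sum_{j\ge2}\frac{u^j}{j!}\le a^p\Big(1+\frac{3p^2L}{a^2}\Big)\le(a^2+6pL)^{p/2}.\qquad∎$$

*Proof of Lemma 3.4.* The hypotheses imply $(pL)^2+6pLn\le(dr/8)^2$. Starting from $S_0=0$, the two propositions show by induction that $\|S_i\|_{(p)}^2\le(pL)^2+6pLi$ for all $i\le n$. ∎

## 5 Proof of the Nonadaptive Lower Bound

**Theorem 5.1.** *Let $d$ be large, $d^{4/5}\log^2d\le r\le cd$, and $1\le n\le c\,dr^2$. For $\rho\sim\mu_r$, every nonadaptive learner using $n$ copies satisfies $\mathbb E\operatorname{ov}(\rho,\hat\rho)\le Cr/d$.*

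We use a form of the sharp matrix concentration inequality of Brailovskaya and van Handel.

**Fact 5.2** ([BvH24, §2.3.2]). *Let $Y$ be a sum of independent centered Hermitian $d\times d$ matrices, each of norm at most $R$. Let $\Sigma$ be the covariance operator of $Y$. With probability at least $1-2d^{1-\log d}$,*
$$\|Y\|\lesssim\|\mathbb EY^2\|^{1/2}+(\|\Sigma\|^{1/2}+R)\log^4d .$$

This is their tail bound at $t=\log^2d$, simplified using Young's inequality and $\|Y_{\rm free}\|\le2\|\mathbb EY^2\|^{1/2}$.

### 5.1 Heavy and Light Directions

Let $\{w_{i,v}vv^\dagger\}_v$ be the $i$-th POVM. On Hermitian matrices, define the psd operator
$$J(B)=d\sum_{i,v}w_{i,v}\,(v^\dagger Bv)\,vv^\dagger .$$
It satisfies $\operatorname{Tr}J=nd^2$ and $J(I)=ndI$.

Put $\ell=\log^{10}d$. Let $\mathcal H$ be the span of the eigenvectors of $J$ with eigenvalue above $nd/\ell$, and let $\mathcal L=\mathcal H^\perp$. Then $I\in\mathcal H$ and $\dim\mathcal H\le\ell d$. Write $G_{\mathcal H}=P_{\mathcal H}G$ and $G_{\mathcal L}=P_{\mathcal L}G$ for the orthogonal projections of $G$.

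Given $A$, the summands of $S$ are independent and centered. By (G1) and (G2),
$$\mathbb E|G|^2\le\mathbb E\,T^{-2}\cdot\sum_{i,v}w_{i,v}\,\mathbb E\frac1{v^\dagger\rho v}\lesssim\frac n{r^2}\le d.\tag{4}$$
Similarly, $\mathbb E(x_i^\dagger\rho x_i)^{-q}=O_q(d^q)$ for fixed $q$. So every fixed moment of $|G|$ is $d^{O(1)}$, as is every fixed moment of $|A|$. Call a probability *negligible* if it is $d^{-\omega(1)}$. By Hölder's inequality, events of negligible probability contribute $o(1)$ to all the expectations below.

**Lemma 5.3.** *Except with negligible probability, $\|G_{\mathcal L}\|\le1/2$.*

*Proof.* Call $v$ *thin* if $v^\dagger\rho v<1/(2d)$. A fixed $v$ is thin with probability $O(e^{-cr})$. By Markov's inequality, the total weight $\sum_{i,\,v\text{ thin}}w_{i,v}$ is at most $e^{-cr/2}$ except with negligible probability. Fix such an $A$.

Except with negligible probability, no thin outcome occurs. In that case $P_{\mathcal L}S$ equals
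$$Y=\sum_i\mathbf 1[x_i\text{ not thin}]\,\frac{P_{\mathcal L}(x_ix_i^\dagger)}{x_i^\dagger\rho x_i}.$$
Since $P_{\mathcal L}I=0$, we have $\|\mathbb EY\|\le1$. The centered summands have norm at most $4d$. The covariance satisfies $\Sigma\preceq2P_{\mathcal L}JP_{\mathcal L}\preceq2J$, and in particular $\|\Sigma\|\le2nd/\ell$.

The linear map sending $\sum_aB_a\otimes B_a$ to $\sum_aB_a^2$ preserves the psd order, and it sends $J$ to $ndI$. Hence $\mathbb E(Y-\mathbb EY)^2\preceq2ndI$.

Fact 5.2 now gives $\|Y\|\le C(\sqrt{nd}+d\log^4d)\le dr/4$ except with negligible probability. The event $T<dr/2$ also has negligible probability. ∎

The heavy part $G_{\mathcal H}$ may have large eigenvalues, but it becomes small after smoothing. Let $N$ be a fresh independent matrix with the prior law of $A$. Set
$$\beta=r/d,\qquad\tilde A=A+\beta N,\qquad\bar{\mathbb E}[\,\cdot\,]=\mathbb E[\,\cdot\mid\tilde A,\mathbf x].$$

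**Lemma 5.4.** *The matrix $\Xi=2\bar{\mathbb E}[G_{\mathcal H}A]$ satisfies $\mathbb E|\Xi|^2\lesssim r^2$.*

*Proof.* Let $W_0=W-rI$, and fix a Hermitian $B$ with $|B|=1$. Given $(\tilde A,\mathbf x)$, the potential of $A$ has gradient $2(I-G)A-2N/\beta$. The vector field $A\mapsto BA$ has divergence $2r\operatorname{tr}B$. Integrating by parts and rearranging gives
$$r\,\bar{\mathbb E}\langle B,G\rangle=\bar{\mathbb E}\Big[\operatorname{tr}BW_0-\operatorname{Re}\operatorname{tr}(GW_0B)-\beta^{-1}\langle BA,N\rangle\Big].$$
The first and third terms in the bracket have second moments $r$ and $r/(2\beta^2)$.

For the middle term, condition on $A$ and use independence of the outcomes:
$$\mathbb E|\operatorname{tr}(GW_0B)|^2\le\sum_{i,v}w_{i,v}\,\mathbb E\frac{|v^\dagger W_0Bv|^2}{T\,v^\dagger Wv}\lesssim\sum_{i,v}w_{i,v}\frac{r|Bv|^2}{dr\cdot r}=\frac n{dr}\le r .$$
The second step uses Hölder's inequality and (G2). It also uses that $v^\dagger W_0Bv$ is a sum of $r$ independent centered variables, each of $L^4$ norm $O(|Bv|)$.

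Summing over an orthonormal basis of $\mathcal H$, we obtain
$$\mathbb E|\bar{\mathbb E}G_{\mathcal H}|^2\lesssim\frac{\ell d}{r\beta^2}=\frac{\ell d^3}{r^3}.$$
Now $\Xi/2=(\bar{\mathbb E}G_{\mathcal H})\tilde A-\beta\,\bar{\mathbb E}[G_{\mathcal H}N]$. Except with negligible probability, $\|\tilde A\|^2\lesssim d$. By (4), $\mathbb E|G_{\mathcal H}N|^2\lesssim rd$. Therefore
$$\mathbb E|\Xi|^2\lesssim\ell d^4/r^3+\beta^2rd+1\lesssim r^2,$$
because $r^5\ge\ell d^4$. ∎

### 5.2 Proof of Theorem 5.1

We apply Lemma 3.2 to $\tilde A$. Its posterior $e^{-\tilde V}$ is a Gaussian convolution of $e^{-V}$. It is therefore even, and
$$\nabla\tilde V(\tilde A)=\bar{\mathbb E}\,\nabla V(A)=\bar{\mathbb E}F-\Xi,\qquad\text{where }F=2(I-G_{\mathcal L})A .$$

Take any replica $\tilde A'$. Draw $A$ and $A'$ independently from their conditional laws given $(\tilde A,\mathbf x)$ and $(\tilde A',\mathbf x)$, respectively. Then $(A',N')$ is a replica of $(A,N)$. With $Z=A-A'$ and $\tilde Z=\tilde A-\tilde A'$,
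$$\mathbb E\langle\tilde Z,\nabla\tilde V(\tilde A)-\nabla\tilde V(\tilde A')\rangle=\mathbb E\langle Z,F-F'\rangle+\beta\,\mathbb E\langle N-N',F-F'\rangle-\mathbb E\langle\tilde Z,\Xi-\Xi'\rangle .$$
We bound the three terms on the right in turn.

For the first, note that $\mathbb E|P_{\mathcal H}W_0|^2=r\dim\mathcal H\le r\ell d$. Lemma 3.3, (4) and Cauchy–Schwarz give
$$\mathbb E\langle G_{\mathcal L}-G'_{\mathcal L},W-W'\rangle\le Cr+C\sqrt{d\cdot r\ell d}\lesssim r^2 .$$
By (2) and Lemma 5.3, the first term is at least $\mathbb E|Z|^2-O(r^2)$. Since $|Z|^2\ge\frac12|\tilde Z|^2-\beta^2|N-N'|^2$, it is at least $\frac12\mathbb E|\tilde Z|^2-O(r^2)$.

The second term is $O(\beta dr)=O(r^2)$, because $\mathbb E|F|^2\lesssim dr$ by Lemma 5.3.

The third term has absolute value at most $\frac14\mathbb E|\tilde Z|^2+4\mathbb E|\Xi|^2$.

By Lemma 5.4, the hypothesis of Lemma 3.2 thus holds with $\Lambda\lesssim r^2$. As $N$ is independent of $(A,\mathbf x)$, we get $\mathbb E|\Pi A|^2\le\mathbb E|\Pi\tilde A|^2\lesssim r^2$ for every $\Pi(\mathbf x)$ of rank at most $r$. Lemma 3.5 completes the proof. ∎

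## 6 Learning a State at Low Accuracy

### 6.1 Basic Learning Results

Measure $n$ copies of $\rho$ with the uniform POVM, obtaining $v_1,\dots,v_n$. The standard estimator is
$$H_n=\frac1n\sum_i\big((d+1)v_iv_i^\dagger-I\big).$$
It has trace one and mean $\rho$. For traceless Hermitian $B$, the third moments of the Haar measure give (see [HKP20])
$$n\operatorname{Var}(\operatorname{tr}BH_n)=\tfrac{d+1}{d+2}\big(\operatorname{tr}B^2+2\operatorname{tr}\rho B^2\big)-(\operatorname{tr}\rho B)^2.\tag{5}$$
In particular, $\operatorname{Var}(\operatorname{tr}BH_n)\le3|B|^2/n$ for every Hermitian $B$.

**Fact 6.1** ([GKKT20; CHL+23, §5.1]).

*(a) If $D\ge d$, $\xi\le1$ and $n\ge CD/\xi^2$, then $\|H_n-\rho\|\le\xi$ with probability at least $1-e^{-D}$.*

*(b) For a projector $Q$, $n$ incoherent measurements suffice to estimate $Q\rho Q$ to operator norm error $C(\sqrt{d\operatorname{tr}(Q\rho)/n}+d/n)$, with probability at least $1-e^{-d}$.*

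The next lemma turns estimates and subspaces into overlap. Part (b) is a variant of the Nussbaum–Szkoła bound [NS09].

**Lemma 6.2.**

*(a) Given $\xi$ and a Hermitian $H$ with $\|H-\rho\|\le\xi$, one can compute a state $\sigma$ with $\operatorname{ov}(\rho,\sigma)\ge\operatorname{tr}(\rho-4\xi I)_+$.*

*(b) For a projector $\Pi$ and $h\ge1/r$,*
$$\operatorname{ov}(\rho,\Pi/r)\ge\frac{\operatorname{tr}\Pi\rho-\operatorname{tr}(\rho-hI)_+}{2hr}.$$

*Proof.* (a) Let $Q$ project onto the eigenvectors of $H$ with eigenvalue above $3\xi$, and let $q$ be its rank. Put $\sigma_0=Q(H-\xi I)Q$. Weyl's inequality gives $\operatorname{tr}\sigma_0\le1$.

The matrix $\sigma_0-\rho$ has at most $q$ positive eigenvalues. Each is at most $2\xi$, because $\sigma_0\preceq H+\xi I\preceq\rho+2\xi I$. Hence
$$\operatorname{ov}(\rho,\sigma_0)\ge\operatorname{tr}\sigma_0-2\xi q=\operatorname{tr}(H-3\xi I)_+\ge\operatorname{tr}(\rho-4\xi I)_+ .$$
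Take any state $\sigma\succeq\sigma_0$.

(b) Let $B=(\rho-(\rho-hI)_+)/h$, so that $0\preceq B\preceq I$ and $\rho\succeq B/r$. For $0\preceq M\preceq I$,
$$\sqrt{\operatorname{tr}B\Pi}=|B^{1/2}\Pi|\le|B^{1/2}(I-M)|+|M\Pi|\le\sqrt{\operatorname{tr}(I-M)B}+\sqrt{\operatorname{tr}M\Pi}.$$
Thus $\operatorname{ov}(\rho,\Pi/r)\ge\operatorname{ov}(B,\Pi)/r\ge\operatorname{tr}(B\Pi)/(2r)$. ∎

**Corollary 6.3.** *For $1/d\le\eta\le1/4$, we have $n_{\rm na}(d,1-\eta)\lesssim\eta^2d^3$.*

*Proof.* Apply Fact 6.1(a) and Lemma 6.2(a) with $\xi=1/(16\eta d)$, and output $\frac12(\sigma+I/d)$. It suffices that one of $\sigma$ and $I/d$ has overlap at least $2\eta$ with $\rho$.

Let $\lambda_i$ be the eigenvalues of $\rho$. If $\operatorname{ov}(\rho,I/d)=\sum_i\min(\lambda_i,1/d)<2\eta$, then $\sum_i\min(\lambda_i,4\xi)\le4\xi d\cdot2\eta=1/2$. Hence $\operatorname{ov}(\rho,\sigma)\ge1/2$. ∎

### 6.2 One Halving Step

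**Lemma 6.4.** *Let $r\ge k\ge1$ be integers, $1/k\le s\le1$, and $D\ge4kr$. Let $\tau$ be a state in dimension at most $D$ whose top $r$ eigenvalues sum to at least $3/4$. Using $O(s^2Dr^2)$ incoherent measurements, one can find, with probability $1-O(k^2/r)$, a projector $P$ such that*
$$\operatorname{rank}P\le\frac D2\Big(1+\frac1k\Big),\qquad\operatorname{tr}P\tau\ge\frac12\Big(1+\frac s{32}\Big).$$

*Proof.* Put $\xi=1/(sr)$. Form two independent standard estimates $H,H'$, each from $CD/\xi^2$ copies. Both are within $\xi$ of $\tau$ except with probability $2e^{-D}$.

Let $Q$ project onto the eigenvectors of $H$ with eigenvalue above $2\xi$. Set
$$\tau_0=Q^\perp\tau Q^\perp,\qquad X=\frac{Q^\perp H'Q^\perp}{4\xi}.$$
When both estimates are accurate, $q=\operatorname{rank}Q\le1/\xi\le r$ and $\|\tau_0\|\le3\xi$. Consequently $\|X\|\le1$ and $\operatorname{tr}X\le(1+q\xi)/(4\xi)\le r/2$.

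Diagonalize $X$ on the range of $Q^\perp$. Keep each eigenvector $u$ independently with probability $(1+u^\dagger Xu)/2$. Let $P$ project onto the span of the kept vectors and the range of $Q$.

*Rank.* The rank of $P$ has mean at most $D/2+r\le D/2+D/(4k)$ and variance at most $D/4$. By Chebyshev's inequality, the rank bound fails with probability at most $4k^2/D$.

*Mass.* Condition on $H$, and put
$$\mu=\operatorname{tr}Q\tau,\qquad g=\mu+\frac{|\tau_0|^2}{4\xi}.$$
We claim $g\ge s/16$. This is clear if $\mu\ge1/4$. Otherwise, compress the top-$r$ part of $\tau$ by $Q^\perp$. The result lies below $\tau_0$, and has rank at most $r$ and trace at least $1/2$. So $|\tau_0|^2\ge1/(4r)$, which gives the claim.

Given also $H'$, the variable $2\operatorname{tr}P\tau$ has mean $Y=1+\mu+\operatorname{tr}(\tau_0H')/(4\xi)$. Its variance is at most $\sum_u(u^\dagger\tau_0u)^2\le|\tau_0|^2$. Over the choice of $H'$, the variable $Y$ has mean $1+g$, and variance at most $|\tau_0|^2$ by (5).

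Since $|\tau_0|^2\le4\xi g$, each of these two fluctuations exceeds $g/4$ with probability at most $64\xi/g\le1024k^2/r$. If neither does, then $2\operatorname{tr}P\tau\ge1+g/2\ge1+s/32$. ∎

### 6.3 The Adaptive Algorithm

**Theorem 6.5.** *There is a constant $\eta_0>0$ such that, for $C\log^3d/d\le\eta\le\eta_0$,*
$$n_{\rm ad}(d,1-\eta)\lesssim\frac{\eta^2d^3}{\log(1/\eta)}.$$

*Proof.* Let $r=\lceil3\eta d\rceil$ and $k=\lfloor\frac12\log_2(1/\eta)\rfloor$. For $0\le j\le j_*:=k-100$, define
$$s_j=\frac{100}{k-j},\qquad D_j=d\Big(\frac{1+1/k}2\Big)^j,\qquad m_j=2^{-j}\Big(\frac k{k-j}\Big)^2 .$$

*The algorithm.* Start from $P_0=I$. In round $j$, measure $\{P_j,P_j^\perp\}$ on $Cdr^2/k^2$ fresh copies. Each accepted copy is in the state $\tau_j=P_j\rho P_j/\operatorname{tr}P_j\rho$. Measure it at once with the uniform POVM on the range of $P_j$.

- If $j<j_*$, apply Lemma 6.4 to $\tau_j$ with parameters $(s_j,D_j)$ to obtain $P_{j+1}\preceq P_j$.
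- If $j=j_*$, estimate $\tau_j$ to operator norm error $1/(8r)$. Let $\Pi$ project onto the top $r$ eigenvectors of the estimate, or onto all of them if there are fewer.

If some step cannot be carried out, set $\Pi=0$. Separately, compute $\sigma$ from Lemma 6.2(a) with $\xi=k/r$. Output any state
$$\hat\rho\succeq\tfrac13\big(I/d+\sigma+\Pi/r\big).$$
The total number of copies is $O(dr^2/k)$, as required.

*Analysis.* It suffices that one of the three summands has overlap at least $3\eta$ with $\rho$. Suppose $I/d$ does not. Then at most $r$ eigenvalues of $\rho$ reach $1/d$, and the others sum to less than $3\eta$.

We show by induction that $\operatorname{rank}P_j\le D_j$ and $\operatorname{tr}P_j\rho\ge m_j$. Both hold for $j=0$. Assume they hold for $j$. For small $\eta_0$, the requirements of round $j$ are met:

- Since $m_j\ge\sqrt\eta$, the top $r$ eigenvalues of $\tau_j$ sum to at least $1-3\sqrt\eta\ge3/4$.
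- We have $D_j\ge\sqrt\eta\,d\ge4kr$.
- The round needs $O(s_j^2D_jr^2)=O(m_j\,dr^2/k^2)$ accepted copies. By a Chernoff bound, it receives them except with probability $e^{-cr}$.

For $j<j_*$, Lemma 6.4 continues the induction, because
$$\frac{2m_{j+1}}{m_j}=\Big(1+\frac1{k-j-1}\Big)^2\le1+\frac3{k-j}\le1+\frac{s_j}{32}.$$
The total failure probability, including that of the last estimate and of $\sigma$, is $O(k^3/r)\le1/3$.

In the last round, $\operatorname{tr}\Pi\tau_{j_*}\ge\frac34-2r\cdot\frac1{8r}=\frac12$. Hence $\operatorname{tr}\Pi\rho\ge\sqrt\eta/2$.

Put $h=4k/r$. If $\operatorname{tr}(\rho-hI)_+\ge3\eta$, then $\sigma$ has the required overlap. Otherwise, Lemma 6.2(b) gives
$$\operatorname{ov}(\rho,\Pi/r)\ge\frac{\sqrt\eta/2-3\eta}{8k}\ge3\eta .\qquad∎$$

*Proof of Theorems 1.1 and 1.2.* For $\eta\le\eta_0$, the upper bounds are Theorem 6.5 and Corollary 6.3. For $\eta>\eta_0$, they reduce to the known bound $O(d^3/\varepsilon^2)$.

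For $\varepsilon<\varepsilon_0$, the lower bounds reduce to the $\Omega(d^3/\varepsilon^2)$ bound of [CHL+23]. For $\varepsilon\ge\varepsilon_0$, apply Theorem 3.6 or Theorem 5.1 with $r=\lfloor c'\eta d\rfloor$. Choose the constant $c'$ so small that the expected overlap is at most $\eta/2$. By Markov's inequality, the success probability is then at most $1/2$. ∎

## 7 The Sharp Constant at High Accuracy

Throughout this section, $d\to\infty$ and $n/d^3\to\infty$. Let $g$ be a standard Gaussian in the space of traceless Hermitian matrices, which has dimension $m=d^2-1$. Wigner's semicircle law gives
$$\mathbb E\|g\|_1=\Big(\frac8{3\pi}+o(1)\Big)d^{3/2}.\tag{6}$$
The two theorems below show that the optimal trace distance is $(\frac4{3\pi}+o(1))\sqrt{d^3/n}$. Solving for $n$ proves Theorem 1.3.

### 7.1 Lower Bound

Write $\mathcal W_2$ for the quadratic Wasserstein distance. We use two classical inequalities for a random vector $u$ with density $e^{-U}$.

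- The Gaussian transport and log-Sobolev inequalities [Tal96, Gro75] give $\mathcal W_2(u,g)^2\le\mathbb E|\nabla U(u)-u|^2$.
- If $\nabla^2U\succ0$ on a convex support, then $\operatorname{Cov}(u)\preceq\mathbb E(\nabla^2U)^{-1}$ [BL76].

**Theorem 7.1.** *Fix $\theta>0$, and let $\rho\sim\mu_r$ with $r=d+\lceil\theta n/d^2\rceil$. For every adaptive learner using $n$ copies, with any Hermitian output $\hat\rho$, we have with probability $1-o(1)$*
$$\|\rho-\hat\rho\|_1\ge\frac{8/(3\pi)-o(1)}{\sqrt{1+2\theta}}\sqrt{\frac{d^3}n}.$$

*Proof.* Let $a=d\lambda_{\min}(\rho)$ and $b=d\lambda_{\max}(\rho)$. We first check that
$$\mathbb E[a^{-2}+b^2]=2+o(1).\tag{7}$$
Since $r/d\to\infty$, (G3) gives $a,b=1+o(1)$ except with probability $2e^{-d}$. We always have $b\le d$ and $a^{-1}\le(T/d)\operatorname{tr}W^{-1}$. Each $1/(W^{-1})_{jj}$ is $\mathrm{Gamma}(r-d+1)$, so $\mathbb Ea^{-4}=O(d^4)$. The exceptional event therefore contributes $o(1)$, which proves (7).

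*The posterior Hessian.* The prior has density proportional to $(\det\rho)^{r-d}$ on the set of states [ZS01]. The Hessian of the posterior potential of $\rho$, in a traceless direction $B$, is thus
$$(r-d)\operatorname{tr}(\rho^{-1}B\rho^{-1}B)+\sum_i\frac{(x_i^\dagger Bx_i)^2}{(x_i^\dagger\rho x_i)^2}.$$
Let $J=J(\mathbf x)$ be this Hessian at $I/d$. At any $\rho$, the Hessian lies between $b^{-2}J$ and $a^{-2}J$. For large $d$, every transcript satisfies
$$J\succeq\theta n\,\mathrm{Id},\qquad\operatorname{Tr}J=md^2(r-d)+n(d^2-d)\le(1+2\theta)nm.\tag{8}$$

*Coupling to a Gaussian.* Condition on $\mathbf x$. Let $\bar\rho$ be the posterior mean, and let $e^{-U}$ be the density of $u=J^{1/2}(\rho-\bar\rho)$. This density vanishes to order at least $r-d$ on the boundary of its support. Integration by parts gives $\mathbb E|\nabla U|^2=\mathbb E\Delta U$ and $\mathbb E\langle u,\nabla U\rangle=m$. By the two inequalities above,
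$$\mathcal W_2(u,g)^2\le\mathbb E\Delta U-2m+\mathbb E|u|^2\le m\,\mathbb E[a^{-2}+b^2-2\mid\mathbf x].$$
Now average over $\mathbf x$ and use (7) and (8). We obtain a coupling in which $g$ is independent of $\mathbf x$ and
$$\rho=\bar\rho+J^{-1/2}g+R,\qquad\mathbb E\|R\|_1^2\le\frac{d\cdot o(m)}{\theta n}=o(d^3/n).$$

*The Gaussian error.* Fix $\mathbf x$, and let $f(g)=\|\bar\rho-\hat\rho+J^{-1/2}g\|_1$. By symmetry of $g$ and duality,
$$\mathbb Ef\ge\mathbb E\|J^{-1/2}g\|_1\ge\mathbb E\langle J^{-1/2}g,\operatorname{sgn}g\rangle=\frac{\operatorname{Tr}J^{-1/2}}m\,\mathbb E\|g\|_1 .$$
For the equality, the cross-covariance of $g$ and the traceless part of $\operatorname{sgn}g$ commutes with unitary conjugation. By Schur's lemma it is a scalar, and its trace is $\mathbb E\|g\|_1$.

By (8) and Jensen's inequality, $\operatorname{Tr}J^{-1/2}/m\ge((1+2\theta)n)^{-1/2}$. Finally, $f$ is $\sqrt{d/(\theta n)}$-Lipschitz, so $\operatorname{Var}f=o(d^3/n)$. The theorem follows from (6) and Chebyshev's inequality. ∎

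### 7.2 Upper Bound

**Fact 7.2** ([Zha18, Theorem 1.1]). *Let $X_1,\dots,X_n$ be i.i.d. centered vectors in $\mathbb R^m$ with covariance $\Sigma$ and $|X_i|\le R$. Then*
$$\mathcal W_2\Big(n^{-1/2}\sum_iX_i,\;\mathcal N(0,\Sigma)\Big)\le\frac{5\sqrt m\,R(1+\log n)}{\sqrt n}.$$

**Theorem 7.3.** *Uniformly over states $\rho$, with probability $1-o(1)$,*
$$\|H_n-\rho\|_1\le\Big(\frac8{3\pi}+o(1)\Big)\sqrt{d^3/n}.$$
*For any fixed $\theta>0$, an adaptive learner with $n+2\lceil\theta n\rceil$ copies can output a state satisfying the same bound.*

*Proof.* Let $E=H_n-\rho$. The summands of $nE$ are traceless and have Frobenius norm at most $2d$. By (5), their covariance satisfies $\Sigma\succeq\frac{d+1}{d+2}\mathrm{Id}$. Also $\operatorname{Tr}\Sigma\le d^2+d$.

Thus $\mathcal N(0,\Sigma)$ is the law of $\sqrt{(d+1)/(d+2)}\,g$ plus an independent Gaussian of mean square $O(d)$. By Fact 7.2, there is a coupling with
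$$\mathbb E|\sqrt nE-g|^2\lesssim\frac{d^4\log^2n}n+d=o(d^2).\tag{9}$$
The trace norm is $\sqrt d$-Lipschitz. So (6), (9) and Gaussian concentration prove the first claim.

Rounding $H_n$ to a nearest state might lose a constant factor, so we treat the small eigenvalues separately. Put $\xi=\sqrt{d/n}$ and $\kappa=(d\xi)^{1/4}=o(1)$. The statements below hold with probability $1-o(1)$, with constants depending on $\theta$.

Use $\lceil\theta n\rceil$ additional copies to estimate $\rho$ to operator norm error $O(\xi)$. Let $Q$ project onto the eigenvectors of this estimate with eigenvalue below $\xi/\kappa^2$. Then
$$\operatorname{tr}Q\rho=O(\kappa^2),\qquad\xi Q^\perp\preceq\kappa^2\big(\rho+O(\xi)I\big).\tag{10}$$
By Fact 6.1(b), another $\lceil\theta n\rceil$ copies give an estimate $H_Q$ with $\|H_Q-Q\rho Q\|=o(\xi)$. Define
$$\tilde H=H_n-QH_nQ+H_Q,\qquad E'=E-QEQ,$$
so that $\|\tilde H-\rho-E'\|=o(\xi)$.

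*The error does not increase.* Both (6) and (9) remain true if $g$ is a standard Gaussian on all Hermitian matrices. The projector $Q$ is independent of $E$, so we may condition on it. Then $QgQ$ is centered and independent of $g-QgQ$. Jensen's inequality gives $\mathbb E\|g-QgQ\|_1\le\mathbb E\|g\|_1$. Arguing as before, $\|\tilde H-\rho\|_1\le(\frac8{3\pi}+o(1))d\xi$.

*The estimate is nearly a state.* We have $\|E\|=O(\xi)$. For a unit vector $v$, (10) gives
$$|v^\dagger E'v|\le2\|E\|\,|Q^\perp v|\le O(\xi)\big(\kappa+\kappa^{-1}v^\dagger Q^\perp v\big)\le O(\kappa)\big(\xi+v^\dagger\rho v\big).$$
Hence $\tilde H\succeq-o(\xi)I$. Moreover, $\operatorname{tr}QE$ is centered with variance at most $3\xi^2$, so $\operatorname{tr}\tilde H=1+o(d\xi)$.

The state $\tilde H_+/\operatorname{tr}\tilde H_+$ is therefore within $o(d\xi)$ of $\tilde H$ in trace norm. Since $d\xi=\sqrt{d^3/n}$, it satisfies the claimed bound. ∎

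## 8 Conclusion

We determined the adaptive copy complexity of incoherent tomography, up to constants, for every overlap $\eta\ge C\log^3d/d$. We also found its leading constant at high accuracy. For Hermitian estimates, adaptivity does not even change that constant. At low accuracy, it saves a factor of $\Theta(\log(1/\eta))$.

Several questions remain. Our nonadaptive lower bound does not reach overlaps below roughly $d^{-1/5}$. We do not know whether a nonadaptive learner that must output a state can attain $c_\star$. Finally, our algorithm saves a factor of order $k$ using about $k$ rounds, and we expect that this many rounds are necessary.
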